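\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dep}{\mathit{depth}}

\begin{document}
\title{Recognizing Hierarchically-Structured Concepts:\\ How Many Layers Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many layers an excitatory neural network needs for robust recognition of a concept hierarchy, in the model of Lynch and Mallmann-Trenn. For $\lmax$ levels, a gap $g$ between the two recognition thresholds, and a budget of $S$ neurons, the answer is $\Theta(1+\lmax\min\{1,\log(1/g)/\log\log S\})$. One layer per level is exactly optimal when the gap is narrow. For a fixed gap and a fixed number of levels, three layers of linear size suffice. Our lower bounds allow arbitrary nonnegative weights and arbitrary nondecreasing activation functions. One of them squares the exponent in the H{\aa}stad--Goldmann depth hierarchy theorem for monotone threshold circuits.
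\end{abstract}

\tableofcontents

\section{Introduction}

Lynch and Mallmann-Trenn~\cite{LM21,LM23} study how brain-like networks can recognize concepts that are built from parts. In their model, each concept has $k$ children, and recognition must be \emph{robust}. A concept must be recognized if a fraction $r_2$ of its children are present, and must not be recognized if fewer than a fraction $r_1$ are present. Both conditions are applied recursively, down to the inputs. Their networks devote one layer to each level of the hierarchy. Here we ask whether this is necessary, and we determine the optimal number of layers.

The answer depends on the gap $g\approx r_2-r_1$. Suppose that $r_1$ and $r_2$ are bounded away from $0$ and $1$, and that the network may use $S$ neurons, where $S$ is at least a fixed polynomial in the number of inputs. Then the optimal number of layers for $\lmax$ levels is
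\begin{equation}\label{eq:main}
\Theta\left(1+\lmax\cdot\min\left\{1,\ \frac{\log(1/g)}{\log\log S}\right\}\right).
\end{equation}
The upper bound allows any amount of overlap between concepts. The lower bound holds already for trees, and assumes nothing about what the hidden neurons represent.

\paragraph{Motivation:}
The visual cortex and convolutional networks both process images in many stages. A common explanation is that the depth of the network reflects the depth of the concepts. In~\cite{LM21}, this explanation is supported by a proof that two levels cannot be recognized robustly in one layer, and the authors ask for stronger bounds that apply to many levels and layers. The later work on overlap and feedback~\cite{LM23} and on multi-neuron representations~\cite{L24} uses networks that copy the hierarchy. Since each layer takes one time step, the question is also about how fast recognition can be.

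Hierarchy alone does not force depth: if no part can be missing, then a single neuron can check all the leaves of a concept. We show that tolerating even a small fraction of missing parts and of extraneous parts forces depth almost proportional to the number of levels. However, unless the gap is narrow, the best network does not copy the hierarchy.

\paragraph{Earlier work:}
The weights in~\cite{LM21,LM23} are nonnegative, so the closest results concern monotone threshold circuits. Yao~\cite{Yao} showed that their power grows with depth. H{\aa}stad and Goldmann~\cite{HG} gave an AND/OR formula of depth $d+1$ on $N$ variables that requires size $2^{\Omega(N^{1/(2d)})}$ at depth $d$. We obtain $2^{\Omega(N^{1/d})}$, a bound of the strength known for circuits with only AND and OR gates~\cite{KPPY,NW}. Our bound also allows real-valued neurons. That is a real difference, since monotone real gates can be exponentially more powerful than Boolean ones~\cite{Ros}. Other lower bounds for monotone networks compare weighted with unweighted gates~\cite{COS}, or monotone with unrestricted networks~\cite{MR}.

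When the gap is wide, for example $r_1=0.1$ and $r_2=0.9$, no substitution of variables turns the recognition problem into even a single AND gate. For this case we use a different argument, based on a hypercontractive inequality that holds for shallow networks.

Our upper bounds combine known tools: probabilistic amplification~\cite{Val,AB,OW}, its implementation with shared pools of gates~\cite{HMP}, and the standard reduction of depth by expanding blocks of a formula into normal form.

\paragraph{Paper contents:}
Sections~\ref{sec:data}--\ref{sec:problem} define the data models, the network models, and the problem. Section~\ref{sec:upper} contains recognition algorithms that use few layers, and Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:tight} combines them. Section~\ref{sec:ext} treats feedback, stochastic firing, and inhibition, and Section~\ref{sec:concl} lists what remains open.

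\paragraph{Contributions:}
\begin{enumerate}
\item The tight bound~\eqref{eq:main} (Theorem~\ref{th:main}).
\item The point at which one layer per level stops being optimal, namely $\log S=(1/g)^{1+o(1)}$ (Theorem~\ref{th:threshold}).
\item For fixed $k$ and polynomial size, the answer $\Theta(\lmax/\log\lmax)$, with the exact leading constant when $r_1=r_2$ (Theorem~\ref{th:fixedk}).
\item For a fixed gap, a fixed and large enough number of levels, and large $k$, the answer three. Three layers need only linear size, and two layers need size $2^{\Omega(k)}$ (Theorem~\ref{th:three}).
\item A nearly optimal depth hierarchy theorem for monotone networks with arbitrary activation functions (Theorem~\ref{th:hierarchy}).
\item An extension of the lower bound to limited inhibition, and a proof that ruling out constant depth under unlimited inhibition is equivalent to $\mathsf{TC}^0\ne\mathsf{NC}^1$ (Section~\ref{sec:inhibition}).
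\end{enumerate}

\section{Data Models}\label{sec:data}

We recall the definitions of~\cite{LM23} and introduce the derived parameters that appear in our bounds.

\subsection{Concept Hierarchies}

The parameters are integers $\lmax\ge1$ and $k\ge2$, and reals $0<r_1\le r_2\le1$. We set $n=k^{\lmax+1}$, and write $\log$ for the logarithm to base $2$.

A \emph{concept hierarchy} has concepts at levels $0,\ldots,\lmax$, with $k$ concepts at the top level. Each concept at a level $\ell\ge1$ has exactly $k$ \emph{children} at level $\ell-1$, and each concept below the top level has at least one parent. Thus there are at most $n/k^\ell$ concepts at level $\ell$. The level $0$ descendants of a concept are its \emph{leaves}. In a \emph{tree hierarchy}, no concept has two parents. In general we place no limit on overlap.

\subsection{Support}

An \emph{input} is a set $B$ of level $0$ concepts, which we identify with a $0/1$ vector. A level $0$ concept is in $supp_r(B)$ if it is in $B$. A higher concept is in $supp_r(B)$ if at least $rk$ of its children are.

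Given $B$, we call $c$ \emph{positive} if $c\in supp_{r_2}(B)$, and \emph{negative} if $c\notin supp_{r_1}(B)$. A concept may be neither. Define
\[
a=\lceil r_2k\rceil,\qquad b=k-\lceil r_1k\rceil+1,\qquad g=\frac{a+b-k}{k},\qquad \lambda=\log(1/g).
\]
A concept above level $0$ is positive exactly if at least $a$ of its children are positive, and negative exactly if at least $b$ of its children are negative. The \emph{gap} $g$ satisfies $g\ge1/k$ and $r_2-r_1<g<r_2-r_1+2/k$.

\begin{definition}
For $\varepsilon>0$, the parameters are \emph{$\varepsilon$-tolerant} if $a,b\le(1-\varepsilon)k$. They are \emph{tolerant} if $a,b\le k-1$.
\end{definition}

If $a=k$, then the AND of the leaves of $c$ distinguishes the positive case from the negative case. If $b=k$, then their OR does. So only tolerant parameters are of interest. Since $a+b\ge k+1$, tolerance implies $k\ge3$ and $a,b\ge2$. Likewise, $\varepsilon$-tolerance implies $\varepsilon<1/2$ and $g\le1-2\varepsilon$.

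\section{Network Models}\label{sec:networks}

Our algorithms use the feed-forward networks of~\cite{LM21,LM23}, with the number of neurons as a parameter. Our lower bounds hold for a larger class.

\subsection{Threshold Networks}

A \emph{threshold network} of \emph{depth} $d$ has layers $0,\ldots,d$. Layer $0$ has one input neuron for each level $0$ concept. Edges go from each layer to the next, with weights in $[0,1]$. A non-input neuron fires if the total weight from its firing neighbors in the previous layer is at least a common threshold $\tau$. The \emph{size} is the total number of neurons. When we count layers, we do not count layer $0$.

The state of layer $i$ at time $t+i$ depends only on the input at time $t$, so we regard each neuron as a Boolean function of the input. We take $\tau=1$. With weights $1/j$, a neuron can test whether at least $j$ neurons of a given set fire. In particular, it can compute AND, OR, or majority.

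\subsection{Monotone Networks}

In a \emph{monotone network}, each non-input neuron computes a real value
\[
\varphi\bigl(\psi_1(u_1)+\cdots+\psi_t(u_t)\bigr),
\]
where $u_1,\ldots,u_t$ are neurons in any lower layers. The functions $\varphi,\psi_1,\ldots,\psi_t$ are arbitrary nondecreasing real functions, and may differ from neuron to neuron. The network has \emph{fan-in} $F$ if $t\le F$ for every neuron. A threshold network of size $S$ is a monotone network with fan-in $S$. So is a ReLU or sigmoid network of size $S$ with nonnegative weights.

It is convenient to work with the level sets of neurons. We write $[\,\cdot\,]$ for the indicator of a condition. A \emph{chain} is a family of Boolean functions that is totally ordered pointwise.

\begin{definition}
Fix $F\ge1$. The class $\T_0$ consists of the variables and the constants $0$ and $1$. For $d\ge1$, the class $\T_d$ consists of the functions $[\sum_t w_th_t>\theta]$, where the sum is finite, $w_t\ge0$, $h_t\in\T_{d-1}$, and the $h_t$ can be partitioned into at most $F$ chains.
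\end{definition}

All of these functions are monotone, and $\T_{d-1}\subseteq\T_d$. The \emph{dual} of a function $h$ is $h^*(x)=1-h(\mathbf 1-x)$.

\begin{lemma}\label{lem:class}
The class $\T_d$ is closed under duality and under replacing variables by variables or constants. If $u$ is a layer $d$ neuron of a monotone network with fan-in $F$, then $[u>\theta]\in\T_d$ for every $\theta$.
\end{lemma}

\begin{proof}
We use induction on $d$; the case $d=0$ is immediate. Substitution and duality both map chains to chains. The dual of $[\sum w_th_t>\theta]$ is $[\sum w_th_t^*\ge\sum w_t-\theta]$. Since the domain is finite, we can make this inequality strict by lowering the threshold slightly.

For the last statement, $[u>\theta]=[\sum_i\psi_i(u_i)>\theta']$ for some $\theta'$. Each $\psi_i(u_i)$ is a constant plus a nonnegative combination of finitely many functions $[u_i>\theta'']$, and for fixed $i$ these form a chain.
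\end{proof}

\section{Problem Statement}\label{sec:problem}

\begin{definition}
A Boolean function \emph{recognizes} a concept $c$ if it is $1$ whenever $c$ is positive and $0$ whenever $c$ is negative. A monotone network recognizes $c$ if $[u>\theta]$ does, for some neuron $u$ and some $\theta$. A threshold network \emph{recognizes a hierarchy} if every concept $c$ has its own neuron $rep(c)$ that recognizes $c$.
\end{definition}

The last notion is $(r_1,r_2)$-recognition as defined in~\cite{LM23}. We write $\dep(S)$ for the least $d$ such that every hierarchy with the given parameters is recognized by a threshold network of depth at most $d$ and size at most $S$. The network of~\cite{LM23}, which has one neuron per concept, shows that $\dep(S)\le\lmax$ for $S\ge2n$.

\section{Recognition Algorithms with Few Layers}\label{sec:upper}

We begin with a standard lemma on merging layers. We then give algorithms for fixed $k$, for a fixed number of levels, and for general parameters. All DNFs and CNFs in this section are monotone.

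\subsection{Merging Layers}

\begin{lemma}\label{lem:merge}
Suppose that $V$ Boolean functions, called gates, are divided into blocks $1,\ldots,d$, and that the inputs form block $0$. Suppose that each gate in block $i$ is given in terms of block $i-1$, by a DNF with at most $T$ terms if $i$ is odd, and by a CNF with at most $T$ clauses if $i$ is even. Then some threshold network of depth at most $d+1$, with at most $V(T+1)$ non-input neurons, has a neuron for each nonconstant gate.
\end{lemma}

\begin{proof}
Remove the constant gates and substitute their values. Put the terms or clauses of block $i$ in layer $i$, and its gates in layer $i+1$. For even $i$, a clause of block $i$ is an OR of gates of block $i-1$, each of which is an OR of terms in layer $i-1$. So the clause is itself an OR of neurons in layer $i-1$. In the same way, for odd $i$, a term of block $i$ is an AND of neurons in layer $i-1$.
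\end{proof}

\subsection{A Fixed Number of Children}

For tolerant parameters, define
\[
\kappa=\frac{2\log a\,\log b}{\log a+\log b}.
\]

\begin{theorem}\label{th:up-fixedk}
Fix tolerant $k,r_1,r_2$, and let $\lmax\to\infty$. Every hierarchy is recognized by a threshold network with at most $n$ non-input neurons and depth at most $(\kappa+o(1))\lmax/\log\lmax$.
\end{theorem}

\begin{proof}
For each concept we compute whether it is positive. The function ``at least $a$ of $k$'' has a DNF with at most $2^k$ terms of width $a$, and a CNF with at most $2^k$ clauses of width $k-a+1\le b$. Expanding $i$ consecutive levels gives a DNF with at most $2^{k(1+a+\cdots+a^{i-1})}\le2^{ka^i}$ terms, or a CNF with at most $2^{kb^i}$ clauses.

Let $j=\lceil\lmax/\log^2\lmax\rceil$. Compute levels $1,\ldots,j$ with one layer each. Divide the remaining levels into blocks that alternately contain $\lfloor\log_a(j/k)\rfloor$ and $\lfloor\log_b(j/k)\rfloor$ levels. Since $\log j\sim\log\lmax$, there are $(\kappa+o(1))\lmax/\log\lmax$ blocks. Now apply Lemma~\ref{lem:merge} with $T=2^j$, using level $j$ as the inputs.

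Since $k\ge3$, the first $j$ layers use at most $n/2$ neurons. There are at most $n/(2k^j)$ concepts above level $j$, and each uses at most $2^j+1\le k^j$ neurons.
\end{proof}

\subsection{A Fixed Number of Levels}

If there is a constant gap, then a concept can be tested by sampling a constant number of its children.

\begin{theorem}\label{th:up-three}
Fix $r_1<r_2$ and $\lmax$, and let $k\to\infty$. Every hierarchy is recognized by a threshold network of depth three and size $O(n)$, and also by one of depth at most four with $O(n/k)$ non-input neurons.
\end{theorem}

\begin{proof}
Let $s=\lceil8g^{-2}\ln(4/g)\rceil$, which is bounded independently of $k$. We define a random test for each concept. The test for a leaf reads its input. The test for a higher concept samples $s$ children with replacement, tests them independently, and accepts if at least a fraction $a/k-g/2$ of these tests accept.

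We claim that the test errs with probability at most $g/4$ on any concept that is positive or negative. By induction, each sample accepts with probability at least $a/k-g/4$ in the positive case, and at most $(k-b)/k+g/4=a/k-3g/4$ in the negative case. Hoeffding's inequality bounds the error by $e^{-sg^2/8}\le g/4$.

For a level $\ell$ concept, take the majority of $8k^\ell$ independent tests. It errs on a given input with probability at most $e^{-k^\ell}$. The leaves have at most $2^{k^\ell}$ settings, so some choice of the tests is correct on all of them. Each test is now a nonconstant monotone function of at most $s^{\lmax}$ inputs, and so has a DNF of constant size. The terms, the ORs, and the majority form three layers. This takes $O(k^\ell)$ neurons per concept, and hence $O(n)$ per level.

For the second network, use the first layer to compute which level $1$ concepts are positive. Then apply the same construction with the level $1$ concepts as the leaves.
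\end{proof}

For large $k$, the second network has at most $n$ neurons in each layer, as does the network of Theorem~\ref{th:up-fixedk}. So for tree hierarchies, both fit in the original architecture of~\cite{LM21,LM23}.

\subsection{General Parameters}

To get the right dependence on $g$, we widen the gap in many small stages, each of which is cheap in either normal form.

\begin{theorem}\label{th:up}
There is an absolute constant $C$ such that the following holds, with $\Delta=C(1+\sqrt\lambda)$. For every integer $d\ge1$, every hierarchy is recognized by a threshold network of depth at most $d+2$ and size at most $n^C2^W$, where
\[
\log W=\lmax(\lambda+\Delta)/d+\Delta .
\]
\end{theorem}

A function has \emph{DNF cost} $w$ if it has a DNF with at most $2^w$ terms, each of width at most $w$. We define \emph{CNF cost} dually. A \emph{pool} is a multiset of gates, and its \emph{activity} is the fraction of them that equal $1$.

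\begin{lemma}\label{lem:amplify}
Let $0\le x<y\le1$, and let $w\ge1$ be an integer. There is a random gate of DNF cost $w$ over a pool, whose probability of being $1$ is a nondecreasing function $\phi$ of the pool's activity, such that
\[
\phi(y)-\phi(x)\ge\tfrac18\min\{w(y-x),1\}.
\]
The same holds for CNF cost.
\end{lemma}

\begin{proof}
A \emph{sample} is, with probability $1/2$, a uniform member of the pool. Otherwise it is a random constant, which equals $1$ with probability $1-x$. At activity $t$, a sample is $1$ with probability $(1+t-x)/2$. Take the OR of $T=2^w$ ANDs of $w$ samples each, with all samples independent. Then
\[
1-\phi(t)=\bigl(1-(1+t-x)^w/T\bigr)^T .
\]
Let $\zeta=\min\{w(y-x),1\}$. We have $1-\phi(x)=(1-1/T)^T\ge1/4$, and
\[
1-\phi(y)\le\bigl(1-(1+\zeta)/T\bigr)^T\le(1-1/T)^T(1-\zeta/T)^T\le(1-\phi(x))e^{-\zeta}.
\]
So $\phi(y)-\phi(x)\ge(1-e^{-\zeta})/4\ge\zeta/8$. For CNF cost, take the dual of the gate for the pair $(1-y,1-x)$.
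\end{proof}

\begin{proof}
(Of Theorem~\ref{th:up}:)
Let $s=\max\{1,\lceil\sqrt\lambda\rceil\}$, $w=10\cdot2^s$, and $v=\lceil200\ln(8/g)\rceil$. We process each level by $s$ stages of cost $w$, followed by one stage of cost $v$.

\medskip\noindent\emph{The blocks.}
Define the \emph{price} of a stage to be $\log(\text{cost}+1)$. For large enough $C$, each stage has price at most $\Delta$, and each level has total price at most $s(s+4)+\log(v+1)\le\lambda+\Delta$. Go through all the stages from the bottom up, and close a block as soon as its total price reaches $\lmax(\lambda+\Delta)/d$. This gives at most $d$ blocks, each of price at most $\log W$. Stages in odd blocks will use DNF cost, and stages in even blocks will use CNF cost.

\medskip\noindent\emph{The gates.}
Each concept $c$ above level $0$ has one pool of $R=\lceil10^4n/g^2\rceil$ gates for each stage of its level. We say that a pool has \emph{window} $(x,y)$ if its activity is at most $x$ when $c$ is negative, and at least $y$ when $c$ is positive. We ensure that the last pool of every concept has window $(g/4,1-g/4)$. For a leaf, we use $R$ copies of its input.

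For a higher concept, the union of the last pools of its children has window $(a/k-3g/4,\,a/k-g/4)$, of width $g/2$. The first stage reads this union, and each later stage reads the preceding pool. At each stage we draw $R$ independent random gates. By Hoeffding's inequality, on a fixed input the new activity is within $g/100$ of its mean, except with probability at most $2e^{-2n}<2^{-n}$. So we can fix gates for which this holds on every input.

The first $s$ stages use Lemma~\ref{lem:amplify}. If the current window has width $\omega$, where $w\omega\ge g$, then the next one has width at least
\[
\tfrac18\min\{w\omega,1\}-g/50\ \ge\ \tfrac1{10}\min\{w\omega,1\}\ =\ \min\{2^s\omega,1/10\}.
\]
The condition $w\omega\ge g$ holds initially and is preserved. Since $2^{s^2}g\ge1$, the width after $s$ stages is at least $1/10$.

A gate of the last stage takes $v$ uniform samples from the preceding pool, and compares their average with the midpoint of the window. It has both DNF cost and CNF cost $v$, and errs with probability at most $e^{-v/200}\le g/8$. This gives the required window $(g/4,1-g/4)$.

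\medskip\noindent\emph{The network.}
Substituting functions of DNF cost $w''$ into a function of DNF cost $w'$ gives DNF cost $w'(w''+1)$. So the quantity $\text{cost}+1$ is submultiplicative, and the same is true for CNFs. Hence every gate has cost at most $W$ in terms of the preceding block. Apply Lemma~\ref{lem:merge} with $T=2^W$. In one more layer, let $rep(c)$ be the majority of the last pool of $c$, with any constant gates absorbed into the required count. Since $1/g\le k\le n$, the number of gates is $n^{O(1)}$, and the size bound follows.
\end{proof}

\section{Lower Bounds for Monotone Networks}\label{sec:lower}

Throughout this section, $c$ is a concept at level $\ell\ge1$ in a tree hierarchy, and $F$ bounds the fan-in. Section~\ref{sec:peel} gives a lemma that removes one layer. We use it for narrow gaps in Section~\ref{sec:narrow}, for arbitrary gaps in Section~\ref{sec:wide}, and for two-layer networks in Section~\ref{sec:two}.

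\subsection{Removing One Layer}\label{sec:peel}

The following lemma is a relative of the discriminator lemma~\cite{HMPST}, but does not depend on the magnitudes of the weights. The treatment of nested level sets is in the spirit of lower bounds for monotone real circuits~\cite{Pud}.

\begin{lemma}\label{lem:peel}
Let $h\in\T_d$, where $d\ge1$. Let $\mu$ and $\nu$ be distributions on $h^{-1}(1)$ and $h^{-1}(0)$, respectively, and let $0<\delta<1/F$. Then there is $h'\in\T_{d-1}$ such that $p=\mu(h'=1)$ and $q=\nu(h'=0)$ satisfy
\[
p>\delta,\qquad q>\delta,\qquad p+q>1-F\delta.
\]
\end{lemma}

\begin{proof}
Write $h=[\sum w_th_t>\theta]$. Let $X$ be the union of those sets $\{h_t=1\}$ that have $\mu$-measure at most $\delta$. Within one chain these sets are nested, so $\mu(X)\le F\delta$. Similarly, the union $Y$ of those sets $\{h_t=0\}$ that have $\nu$-measure at most $\delta$ satisfies $\nu(Y)\le F\delta$. Let $\mu'$ be $\mu$ conditioned on avoiding $X$, and let $\nu'$ be $\nu$ conditioned on avoiding $Y$.

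The mean of $\sum w_th_t$ exceeds $\theta$ under $\mu'$, and is at most $\theta$ under $\nu'$. So some $h'=h_t$ has $\mu'(h'=1)+\nu'(h'=0)>1$. Both summands must be positive. Hence $\{h'=1\}\not\subseteq X$ and $\{h'=0\}\not\subseteq Y$, which gives $p,q>\delta$. Finally, $p\ge(1-F\delta)\mu'(h'=1)$ and $q\ge(1-F\delta)\nu'(h'=0)$.
\end{proof}

\subsection{Narrow Gaps}\label{sec:narrow}

An \emph{alternating formula} with fan-ins $m_1,\ldots,m_D$ is a tree of gates with distinct variables at its leaves. Every gate at height $i$ has $m_i$ children at height $i-1$, and the heights alternate between AND and OR.

\begin{theorem}\label{th:hierarchy}
Suppose that $m_1\ge5$, and that $m_i\ge256\ln(32F)$ for $2\le i\le D$. Then the function computed by an alternating formula with these fan-ins is not in $\T_{D-1}$.
\end{theorem}

In particular, take $D=d+1$, $m_1=5$, and all other fan-ins equal to $m$. The formula has $N=5m^d$ variables, and every monotone network of depth $d$ for it has more than $e^{m/256}/32=2^{\Omega(N^{1/d})}$ neurons. For $d\ge2$, distributing the top gate over its children gives depth $d$ with $m^m+O(N)$ neurons. So for this formula the exponent is optimal up to a factor $O(\log m)$.

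The proof follows the pattern of round elimination~\cite{KPPY,NW}, with Lemma~\ref{lem:peel} in the role of a message.

\begin{proof}
We attach two input distributions $P$ and $Q$ to each subformula, on which it evaluates to $1$ and $0$, respectively. For a variable, they are the constants $1$ and $0$. Consider an AND gate whose children have distributions $P'$ and $Q'$. Under $P$, the children get independent samples from $P'$. Under $Q$, one uniformly chosen child gets a sample from $Q'$, and all other variables are $1$. The definition for an OR gate is dual.

Let $\beta=1/(32F)$. The theorem follows from the case $j=D$ of the following claim.

\medskip\noindent\emph{Claim:}
Consider a subformula of height $j\ge1$, and a function $h\in\T_{j-1}$ of its variables. If the top gate is AND, then $P(h=1)<\beta$ or $Q(h=0)<1/4$. If the top gate is OR, then $P(h=1)<1/4$ or $Q(h=0)<\beta$.

\medskip\noindent\emph{Proof of Claim:}
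We use induction on $j$. By duality, we may assume that the top gate is AND. For $j=1$, the claim is clear for constants, and a variable has $Q(h=0)=1/m_1<1/4$.

Let $j\ge2$ and $m=m_j$, so that $m\ge256\ln(1/\beta)$. Assume for contradiction that $P(h=1)\ge\beta$ and $Q(h=0)\ge1/4$. Let $\mu$ be $P$ conditioned on $h=1$, and let $\mu_i$ be its marginal on child $i$. Since $P$ is a product distribution, the relative entropies satisfy
\[
\sum_{i=1}^m\KL(\mu_i\,\|\,P')\le\KL(\mu\,\|\,P)\le\ln(1/\beta)\le m/256 .
\]
Call $i$ \emph{good} if $\KL(\mu_i\,\|\,P')\le1/32$. At most $m/8$ indices are not good. For good $i$, Pinsker's inequality shows that $\mu_i$ and $P'$ have total variation distance at most $1/8$.

Let $\nu$ be $Q$ conditioned on the event that $h=0$ and the chosen child is good. This event has probability at least $1/8$. Lemma~\ref{lem:peel}, with $\delta=1/(4F)=8\beta$, gives $h'\in\T_{j-2}$ such that $p=\mu(h'=1)$ and $q=\nu(h'=0)$ satisfy $p,q>8\beta$ and $p+q>3/4$.

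Let $h'_i$ be $h'$ with all variables outside child $i$ set to $1$. Put $p_i=P'(h'_i=1)$ and $q_i=Q'(h'_i=0)$. The inductive hypothesis says that
\begin{equation}\label{eq:ih}
p_i<1/4\quad\text{or}\quad q_i<\beta,\qquad\text{for every } i.
\end{equation}
By monotonicity, $h'=1$ implies $h'_i=1$ for every $i$. We consider two cases.

\begin{enumerate}
\item $p>3/8$.

For every good $i$, we have $p_i\ge\mu_i(h'_i=1)-1/8\ge p-1/8>1/4$, and so $q_i<\beta$ by~\eqref{eq:ih}. Then $q\le\frac8m\sum_{i\text{ good}}q_i<8\beta$, a contradiction.

\item $q>3/8$.

Then $\frac1m\sum_iq_i=Q(h'=0)\ge q/8>3/64$. Since $\beta\le2/64$, at least $m/64$ indices have $q_i\ge\beta$. By~\eqref{eq:ih}, these have $p_i<1/4$. Therefore
\[
P(h'=1)\le\prod_ip_i\le4^{-m/64}\le\beta^4 .
\]
But $P(h'=1)\ge\beta p>\beta^2$, a contradiction.\qedhere
\end{enumerate}
\end{proof}

When the gap is narrow, a concept can imitate a large AND or a large OR.

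\begin{lemma}\label{lem:embed}
Let $m_\wedge=\lfloor a/(gk)\rfloor$ and $m_\vee=\lfloor b/(gk)\rfloor$. Consider any formula of depth at most $\ell$ whose AND gates have fan-in $m_\wedge$ and whose OR gates have fan-in $m_\vee$. Then we can assign variables and constants to the leaves of $c$ so that $c$ is positive when the formula is true, and negative when it is false.
\end{lemma}

\begin{proof}
We use induction on $\ell$. If the formula is a single variable, assign it to all the leaves. Suppose that the top gate is AND. Set all leaves of $k-a$ children of $c$ to $0$. Divide the other $a$ children into $m_\wedge$ groups, each of size at least $gk$, and let all children in group $i$ imitate the $i$th subformula. If every subformula is true, then $a$ children are positive. If one is false, then at least $k-a+gk=b$ children are negative. The case of OR is dual.
\end{proof}

\begin{corollary}\label{cor:narrow}
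Assume that the parameters are $\varepsilon$-tolerant. Let $s\ge1$ be an integer such that $(\varepsilon/g)^s\ge256\ln(32F)$. Then every monotone network with fan-in $F$ that recognizes $c$ has depth at least $\lfloor\ell/s\rfloor$.
\end{corollary}

\begin{proof}
We have $a=(k-b)+gk\ge(\varepsilon+g)k$, so $m_\wedge\ge\varepsilon/g$. Likewise $m_\vee\ge\varepsilon/g$. Thus $s$ consecutive levels can imitate an AND, or an OR, of fan-in at least $256\ln(32F)$. By Lemmas~\ref{lem:class} and~\ref{lem:embed}, a network of depth $d$ that recognizes $c$ places an alternating formula of height $\lfloor\ell/s\rfloor$, with such fan-ins, in $\T_d$. Now apply Theorem~\ref{th:hierarchy}.
\end{proof}

\subsection{Arbitrary Gaps}\label{sec:wide}

Lemma~\ref{lem:embed} has no useful analogue for wide gaps. If $a>2(k-b)$, an induction on levels shows that the union of two inputs that make $c$ negative never makes $c$ positive. So no assignment of variables and constants imitates $x\wedge y$. We instead work directly with random occlusion and random clutter.

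Assume that the parameters are $\varepsilon$-tolerant, and let $\rho=\varepsilon^2/64$. We define distributions $P_j$ and $Q_j$ on the leaves of a level $j$ concept. The distributions $P_0$ and $Q_0$ are the constants $1$ and $0$. Given $P_j$ and $Q_j$:
\begin{itemize}
\item $\tilde P_j$ is the all-zero vector with probability $\rho$, and a sample from $P_j$ otherwise.
\item $\tilde Q_j$ is the all-one vector with probability $\rho$, and a sample from $Q_j$ otherwise.
\item $P_{j+1}=\tilde P_j^{\,k}$ and $Q_{j+1}=\tilde Q_j^{\,k}$, with the $k$ children independent.
\end{itemize}
Complementing all bits exchanges $P_j$ and $Q_j$.

\begin{theorem}\label{th:wide}
Let $\Gamma=3\rho^{-2}\ln(4F/\rho^2)$ and $H=1+\lceil\rho^{-1}\ln\Gamma\rceil$. If $\ell>(d+1)H$, then every $h\in\T_d$ satisfies
\[
P_\ell(h=1)\le Q_\ell(h=1)^2 .
\]
Consequently, every monotone network with fan-in $F$ that recognizes $c$ has depth at least $\ell/H-1$.
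\end{theorem}

Thus a network that is too shallow responds at least as often to clutter as to the concept itself. We first check that $P_j$ and $Q_j$ do describe the positive and negative cases.

\begin{lemma}\label{lem:promise}
Let $\eta=\min\{\rho,11^{-\varepsilon k}\}$. A level $j$ concept is positive with probability at least $1-\eta$ under $P_j$, and negative with probability at least $1-\eta$ under $Q_j$.
\end{lemma}

\begin{proof}
We use induction on $j$; the case $j=0$ is immediate. Under $P_{j+1}$, the children fail to be positive independently, each with probability at most $2\rho$. The parent fails only if $t=k-a+1$ children fail, where $t\ge2$ and $t\ge\varepsilon k$. This has probability at most
\[
\binom kt(2\rho)^t\le(2e\rho/\varepsilon)^t\le(\varepsilon/11)^t\le\eta .
\]
The argument for $Q_{j+1}$ is the same, with $b$ in place of $a$.
\end{proof}

The proof of Theorem~\ref{th:wide} alternates between two properties.

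\begin{definition}
The class $\T_d$ is \emph{weak at level} $j$ if every $h\in\T_d$ has $P_j(h=1)\le\rho^2$ or $Q_j(h=0)\le\rho^2$. For $\gamma\ge1$, it has \emph{exponent $\gamma$ at level} $j$ if every $h\in\T_d$ has $P_j(h=1)\le Q_j(h=1)^\gamma$.
\end{definition}

By duality, exponent $\gamma$ also gives $Q_j(h=0)\le P_j(h=0)^\gamma$. It implies every smaller exponent as well. The exponent inequality fails for general monotone functions. Nevertheless, the usual tensorization argument for hypercontractive inequalities~\cite{Bon} applies to it, because that argument needs only closure under fixing variables.

\begin{lemma}\label{lem:tensor}
Let $\gamma\ge1$. If $\tilde P_j(h=1)\le\tilde Q_j(h=1)^\gamma$ for all $h\in\T_d$, then $\T_d$ has exponent $\gamma$ at level $j+1$.
\end{lemma}

\begin{proof}
We prove the inequality for $i$ independent children, by induction on $i$. The case $i=1$ is the hypothesis. Let $x\sim\tilde P_j$, $y\sim\tilde Q_j$, $x'\sim\tilde P_j^{\,i-1}$, and $y'\sim\tilde Q_j^{\,i-1}$. For $h\in\T_d$,
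\[
\bigl(\E_x\E_{x'}h(x',x)\bigr)^{1/\gamma}
\le\bigl(\E_x(\E_{y'}h(y',x))^\gamma\bigr)^{1/\gamma}
\le\E_{y'}\bigl(\E_xh(y',x)\bigr)^{1/\gamma}
\le\E_{y'}\E_yh(y',y).
\]
The first step is the inductive hypothesis for $h(\cdot,x)$. The second is Minkowski's inequality, together with $h^\gamma=h$. The third is the hypothesis of the lemma for $h(y',\cdot)$. Both restrictions of $h$ are in $\T_d$, by Lemma~\ref{lem:class}.
\end{proof}

The next lemma describes the effect of adding a level.

\begin{lemma}\label{lem:level}
\leavevmode
\begin{enumerate}
\item If $\T_d$ is weak at level $j$, then it has exponent $2$ at level $j+1$.
\item If $\T_d$ has exponent $\gamma$ at level $j$, then it has exponent $\gamma/(1-\rho)$ at level $j+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:tensor}. It is trivial for constant $h$. Otherwise $h(\mathbf 0)=0$ and $h(\mathbf 1)=1$. With $p=P_j(h=1)$ and $z=Q_j(h=1)$, we then have
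\[
\tilde P_j(h=1)=(1-\rho)p,\qquad\tilde Q_j(h=1)=\rho+(1-\rho)z .
\]
For Part 1, if $p\le\rho^2$, then $\tilde P_j(h=1)\le\rho^2\le\tilde Q_j(h=1)^2$. If instead $z\ge1-\rho^2$, then $\tilde Q_j(h=1)^2\ge1-2\rho^2\ge1-\rho\ge\tilde P_j(h=1)$.

For Part 2, the weighted AM--GM inequality gives $\tilde Q_j(h=1)\ge z^{1-\rho}$. Hence $\tilde P_j(h=1)\le p\le z^\gamma\le\tilde Q_j(h=1)^{\gamma/(1-\rho)}$.
\end{proof}

Adding a layer uses up the accumulated exponent, but leaves enough to start again.

\begin{lemma}\label{lem:layer}
If $\T_d$ has exponent $\Gamma$ at level $j$, then $\T_{d+1}$ is weak at level $j$.
\end{lemma}

\begin{proof}
Suppose that $h\in\T_{d+1}$ has $P_j(h=1)>\rho^2$ and $Q_j(h=0)>\rho^2$. Condition on these two events, and apply Lemma~\ref{lem:peel} with $\delta=1/(4F)$. We get $h'\in\T_d$ such that $p=P_j(h'=1)$ and $q=Q_j(h'=0)$ both exceed $\rho^2/(4F)$, and one of them exceeds $3\rho^2/8$. By duality we may assume that $q>3\rho^2/8$. Then
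\[
p\le(1-q)^\Gamma\le e^{-3\rho^2\Gamma/8}<\rho^2/(4F),
\]
a contradiction.
\end{proof}

\begin{proof}
(Of Theorem~\ref{th:wide}:)
We show by induction that $\T_d$ is weak at level $(d+1)H$. For $d=0$, constants satisfy the condition trivially, and a variable has $P_H(h=1)=(1-\rho)^H\le1/\Gamma\le\rho^2$.

Suppose that $\T_d$ is weak at level $j$. By Lemma~\ref{lem:level}, at level $j+H$ it has exponent $2(1-\rho)^{-(H-1)}\ge\Gamma$. By Lemma~\ref{lem:layer}, $\T_{d+1}$ is weak at level $j+H$. This completes the induction.

Lemma~\ref{lem:level} now gives exponent $2$ at every level $\ell>(d+1)H$. By Lemma~\ref{lem:promise}, a function that recognizes $c$ has $P_\ell(h=1)\ge1-\rho$ and $Q_\ell(h=1)\le\rho$, so it is not in $\T_d$.
\end{proof}

Together, our two lower bounds cover all gaps.

\begin{corollary}\label{cor:lower}
Assume that the parameters are $\varepsilon$-tolerant and that $F\ge4$. Every monotone network with fan-in $F$ that recognizes $c$ has depth $\Omega(1+\ell\min\{1,\lambda/\log\log F\})$, where the constant depends only on $\varepsilon$.
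\end{corollary}

\begin{proof}
The depth is at least $1$, since $c$ can be positive with any one input missing. If $g\ge\varepsilon^2$, then $\lambda=O(1)$ and $H=O(\log\log F)$, and we apply Theorem~\ref{th:wide}. If $g<\varepsilon^2$, then $\varepsilon/g\ge2^{\lambda/2}$, and we apply Corollary~\ref{cor:narrow} with $s=O(1+\log\log F/\lambda)$.
\end{proof}

\subsection{Networks with Two Layers}\label{sec:two}

For the first layer, the exponent inequality holds whatever the fan-in is. This gives a much stronger bound at depth two.

\begin{theorem}\label{th:two}
For every $\varepsilon>0$ there is $\ell_0$ such that the following holds. If the parameters are $\varepsilon$-tolerant and $\ell\ge\ell_0$, then every monotone network of depth at most two that recognizes $c$ has fan-in $F\ge11^{\varepsilon k}/100$.
\end{theorem}

\begin{proof}
Choose $j$ with $2(1-\rho)^j\le\rho^2$, and let $\ell_0=j+1$. A nonconstant function in $\T_1$ has the form $[\sum w_ix_i>\theta]$ with $\sum w_i=1$. If $\theta\ge1/2$, then by Markov's inequality it is $1$ with probability at most $2(1-\rho)^j$ under $P_j$. If $\theta<1/2$, then in the same way it is $0$ with probability at most $2(1-\rho)^j$ under $Q_j$. So $\T_1$ is weak at level $j$. By Lemma~\ref{lem:level}, it has exponent $2$ at level $\ell$.

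Suppose that $h\in\T_2$ recognizes $c$. Condition $P_\ell$ on $h=1$ and $Q_\ell$ on $h=0$; both events have probability at least $1-\eta$. Lemma~\ref{lem:peel}, with $\delta=1/(100F^2)$, gives $h'\in\T_1$ such that $p=P_\ell(h'=1)$ and $q=Q_\ell(h'=0)$ satisfy
\[
p,q>\delta/2,\qquad p+q>1-F\delta-\eta .
\]
By duality we may assume that $p\le q$. Exponent $2$ gives $\sqrt p\le1-q\le1-p$, so $\sqrt p<2/3$. Hence
\[
\frac1{100F}+\eta>1-p-q\ge\sqrt p-p\ge\frac{\sqrt p}3>\frac{\sqrt\delta}5=\frac1{50F}.
\]
Therefore $F>1/(100\eta)\ge11^{\varepsilon k}/100$.
\end{proof}

\section{The Optimal Number of Layers}\label{sec:tight}

We now combine the upper and lower bounds. Throughout, $C$ and $\Delta$ are as in Theorem~\ref{th:up}.

\begin{theorem}\label{th:main}
Assume that the parameters are $\varepsilon$-tolerant and that $S\ge n^{2C}$. Then
\[
\dep(S)=\Theta\left(1+\lmax\cdot\min\left\{1,\ \frac{\log(1/g)}{\log\log S}\right\}\right),
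\]
where the constants depend only on $\varepsilon$.
\end{theorem}

\begin{proof}
The lower bound is Corollary~\ref{cor:lower}. The network of Theorem~\ref{th:up} has size at most $S$ if $\log W\le\log\log S-1$. So, whenever the denominator is positive,
\begin{equation}\label{eq:upper}
\dep(S)\le\frac{\lmax(\lambda+\Delta)}{\log\log S-1-\Delta}+3 .
\end{equation}
Since $g\le1-2\varepsilon$, we have $1+\Delta=O(\lambda)$. If $\log\log S\ge2(1+\Delta)$, the upper bound follows from~\eqref{eq:upper} and $\dep(S)\le\lmax$. Otherwise $\lambda/\log\log S=\Omega(1)$, and $\dep(S)\le\lmax$ suffices.
\end{proof}

The next three theorems are more precise in particular ranges. The first says when a network must have as many layers as the hierarchy has levels.

\begin{theorem}\label{th:threshold}
Assume that the parameters are $\varepsilon$-tolerant, for fixed $\varepsilon$.
\begin{enumerate}
\item If $2n\le S\le\frac1{32}e^{\varepsilon/(256g)}$, then $\dep(S)=\lmax$.
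\item Fix $\alpha\ge1$ and let $g\to0$. If $\log S=(1/g)^\alpha$ and $S\ge n^{2C}$, then
\[
\left\lfloor\frac{\lmax}{\lfloor\alpha\rfloor+1}\right\rfloor\le\dep(S)\le(1+o(1))\frac{\lmax}\alpha+3 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are Corollary~\ref{cor:narrow}, with $s=1$ and $s=\lfloor\alpha\rfloor+1$, respectively. The upper bound in Part 2 is~\eqref{eq:upper}, since $\log\log S=\alpha\lambda$ and $\Delta=o(\lambda)$.
\end{proof}

\begin{theorem}\label{th:fixedk}
Fix tolerant $k,r_1,r_2$. Let $\lmax\to\infty$, with $2n\le S\le n^{O(1)}$. Then $\dep(S)=\Theta(\lmax/\log\lmax)$. If $r_1=r_2$, then
\[
\dep(S)=(\kappa+o(1))\,\frac{\lmax}{\log\lmax}.
\]
\end{theorem}

\begin{proof}
Here $\log S=\Theta(\lmax)$, so the first statement follows from Theorems~\ref{th:up-fixedk} and~\ref{th:wide}. If $r_1=r_2$, then $gk=1$, so $m_\wedge=a$ and $m_\vee=b$ in Lemma~\ref{lem:embed}. An AND of fan-in at least $256\ln(32S)$ then takes $\log_a\lmax+O(1)$ levels, and such an OR takes $\log_b\lmax+O(1)$ levels. So a top-level concept of a tree imitates an alternating formula of height $(\kappa-o(1))\lmax/\log\lmax$ with these fan-ins. Theorem~\ref{th:hierarchy} gives the matching lower bound.
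\end{proof}

For example, the parameters $k=4$ and $r_1=r_2=3/4$ used in~\cite{LM23} give $\kappa\approx1.23$.

\begin{theorem}\label{th:three}
Fix $0<r_1<r_2<1$ and any sufficiently large $\lmax$, and let $k\to\infty$. There are constants $A,A'>0$ such that $\dep(S)=3$ whenever $An\le S\le2^{A'k}$.
\end{theorem}

\begin{proof}
For large $k$, the parameters are $\varepsilon$-tolerant with $\varepsilon=\min\{r_1,1-r_2\}/2$. Apply Theorems~\ref{th:up-three} and~\ref{th:two}.
\end{proof}

\section{Feedback, Stochastic Firing, and Inhibition}\label{sec:ext}

In this section we ask whether richer networks can avoid the lower bounds. We consider only tree hierarchies.

\subsection{Networks with Feedback}

Suppose that $S$ threshold neurons are connected by arbitrary edges with nonnegative weights. As in~\cite{LM23}, the non-input neurons start silent and the input is held fixed. By induction on time, the set of firing neurons only grows. So a neuron fires by time $T$ exactly if it fires at time $T$. Its state at that time is computed by a monotone network of depth $T$ and fan-in $S$, with one layer per time step.

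Therefore all the depth bounds of Section~\ref{sec:lower} are also lower bounds on recognition time in networks with feedback. They apply to the feedback version of support in~\cite{LM23} as well, because the two versions agree on the top-level concepts of a tree~\cite[Section 2.3.3]{LM23}.

\subsection{Stochastic Firing}

A neuron that fires with a probability given by a sigmoid of its potential~\cite[Appendix B]{LM23} is a threshold neuron with an independent random threshold. Suppose that $\ell>(d+1)H$. Theorem~\ref{th:wide} applies to every choice of the thresholds. Averaging, we see that a layer $d$ neuron fires at least as often under $Q_\ell$ as under $P_\ell$. Recognition with error probability at most $1/3$ would give firing probabilities of at least $\frac23(1-\rho)$ under $P_\ell$ and at most $\frac13+\rho$ under $Q_\ell$, which is impossible. So the bound $d\ge\ell/H-1$ holds for stochastic networks too.

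\subsection{Inhibition}\label{sec:inhibition}

Now we allow some non-input neurons of a threshold network, called \emph{inhibitors}, to have outgoing weights of either sign. A small number of them does not help. The proof uses Markov's idea of counting changes along a chain of inputs~\cite{Mar}.

\begin{theorem}
Fix $\varepsilon>0$ and $A>0$. The lower bound of Theorem~\ref{th:main} still holds, with a constant that also depends on $A$, if each layer may contain $t\le(\log S)^A$ inhibitors.
\end{theorem}

\begin{proof}
Let $d$ be the depth, and let $c_1,\ldots,c_M$ be the concepts at level $\lceil\lmax/2\rceil$, so that $M\ge k^{\lmax/2}$. If $(t+1)^d>M$, then $d=\Omega(\lmax\log k/\log\log S)$. This suffices, since $\log k\ge\lambda$ and $d\ge1$. So assume that $(t+1)^d\le M$.

Let $K_i$ be the set of inputs in which the leaves of $c_1,\ldots,c_{i-1}$ are $1$, the leaves of $c_{i+1},\ldots,c_M$ are $0$, and the leaves of $c_i$ are arbitrary. The largest element of $K_i$ is the smallest element of $K_{i+1}$. So a monotone Boolean function is nonconstant on at most one $K_i$.

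Let $N_j$ count the indices $i$ such that some inhibitor in layers $1,\ldots,j$ is nonconstant on $K_i$. The other indices form at most $N_j+1$ intervals. Throughout one interval, the inhibitors in these layers have fixed values, so each inhibitor in layer $j+1$ agrees there with a monotone function. Hence $N_{j+1}\le N_j+t(N_j+1)$, and so $N_d\le(t+1)^d-1<M$.

Thus all inhibitors are constant on some $K_i$. Substituting their values gives a monotone network that recognizes $c_i$, and Corollary~\ref{cor:lower} applies.
\end{proof}

With unlimited inhibition, the question becomes a well-known open problem, however wide the gap is. Here $\mathsf{TC}^0$ and $\mathsf{NC}^1$ are the nonuniform classes. We use the fact that a threshold gate with arbitrary real weights has majority circuits of polynomial size and constant depth~\cite{GHR}. The reduction adapts the near-unanimity argument of Baker and Pixley~\cite{BP} and the multiparty games of Kozachinskiy and Podolskii~\cite{KP}.

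\begin{theorem}\label{th:nc1}
Fix tolerant $k,r_1,r_2$. Tree hierarchies can be recognized by networks of constant depth and polynomial size, with threshold neurons that have arbitrary real weights and thresholds, if and only if $\mathsf{TC}^0=\mathsf{NC}^1$.
\end{theorem}

\begin{proof}
Whether a concept is positive is computed by a formula of depth $O(\lmax)=O(\log n)$. This gives the ``if'' direction.

For the converse, let $\Phi$ be a formula of depth $D=O(\log N)$ on $N$ variables, with binary AND and OR gates and with literals at its leaves. Call a set $Z\subseteq\{0,1\}^N$ \emph{solved at level} $j$ if we can assign a function of at most $k^2$ variables to each leaf of a level $j$ concept, so that for all $z\in Z$ the concept is positive if $\Phi(z)=1$ and negative if $\Phi(z)=0$. It suffices to solve $\{0,1\}^N$ at level $O(D)$. Indeed, the hierarchy then has $N^{O(1)}$ leaves, and a network for it puts $\Phi$ in $\mathsf{TC}^0$.

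A set that is solved at level $j$ is also solved at level $j+1$, by using $k$ identical children. Moreover, since $a,b\le k-1$:
\begin{quote}
$(*)$ If $Z_1,\ldots,Z_k$ are disjoint and each $Z\setminus Z_i$ is solved at level $j$, then $Z$ is solved at level $j+1$.
\end{quote}

A \emph{$t$-partition} of $Z$ is a partition into classes on which $\Phi$ is constant, with the following property. For each true class $X$ and each false class $Y$, some subformula $\Phi_{X,Y}$ of depth at most $t$ is $1$ on $X$ and $0$ on $Y$. Let $K=k2^k$. We show by induction on $t$ that a set with a $t$-partition into at most $k-1$ classes is solved at level $tK$.

For $t=0$, each $\Phi_{X,Y}$ is a literal, and we use the function $\bigvee_X\bigwedge_Y\Phi_{X,Y}$. For $t\ge1$, consider each pair $X,Y$ for which $\Phi_{X,Y}$ is not a literal. If it is an OR, split $X$ according to the value of its first operand. If it is an AND, split $Y$ in the same way. The common refinement is a $(t-1)$-partition with at most $K$ classes.

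Deleting a class from a $(t-1)$-partition leaves a $(t-1)$-partition. So the inductive hypothesis and $(*)$ show, by induction on $s$, that a set with a $(t-1)$-partition into $s$ classes is solved at level $(t-1)K+\max\{0,s-k+1\}$. For $s\le K$, this is at most $tK$.

Finally, $\Phi^{-1}(1)$ and $\Phi^{-1}(0)$ form a $D$-partition of $\{0,1\}^N$ with at most $2\le k-1$ classes. So $\{0,1\}^N$ is solved at level $DK$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined, up to constant factors, how many layers an excitatory network needs for robust recognition of a concept hierarchy. Each layer can handle about $\max\{1,\log\log S/\log(1/g)\}$ levels, and no more. Several questions remain open.

\paragraph{Leading constants:}
The two bounds in Part 2 of Theorem~\ref{th:threshold} differ by a factor of about $(\lfloor\alpha\rfloor+1)/\alpha$, which is at most $2$. We also do not know the leading constant in Theorem~\ref{th:fixedk} for general $r_1<r_2$.

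\paragraph{Learning:}
Our networks are designed with knowledge of the hierarchy. The lower bounds apply to the result of any learning rule that keeps the weights nonnegative. We do not know whether a local rule, such as the one in~\cite{LM21,LM23}, can produce networks of optimal depth.

\begin{thebibliography}{99}
\small
\bibitem{AB} M. Ajtai and M. Ben-Or. A theorem on probabilistic constant depth computations. \emph{STOC}, 1984.
\bibitem{BP} K. Baker and A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Mathematische Zeitschrift} 143, 1975.
\bibitem{Bon} A. Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier} 20, 1970.
\bibitem{COS} X. Chen, I. Oliveira, and R. Servedio. Addition is exponentially harder than counting for shallow monotone circuits. arXiv:1508.03061.
\bibitem{GHR} M. Goldmann, J. H{\aa}stad, and A. Razborov. Majority gates vs.\ general weighted threshold gates. \emph{Computational Complexity} 2, 1992.
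\bibitem{HMPST} A. Hajnal, W. Maass, P. Pudl\'ak, M. Szegedy, and G. Tur\'an. Threshold circuits of bounded depth. \emph{Journal of Computer and System Sciences} 46, 1993.
\bibitem{HG} J. H{\aa}stad and M. Goldmann. On the power of small-depth threshold circuits. \emph{Computational Complexity} 1, 1991.
\bibitem{HMP} S. Hoory, A. Magen, and T. Pitassi. Monotone circuits for the majority function. \emph{RANDOM}, 2006.
\bibitem{KPPY} M. Klawe, W. Paul, N. Pippenger, and M. Yannakakis. On monotone formulae with restricted depth. \emph{STOC}, 1984.
\bibitem{KP} A. Kozachinskiy and V. Podolskii. Multiparty Karchmer--Wigderson games and threshold circuits. \emph{CCC}, 2020.
\bibitem{L24} N. Lynch. Multi-neuron representations of hierarchical concepts in spiking neural networks. arXiv:2401.04628.
\bibitem{LM21} N. Lynch and F. Mallmann-Trenn. Learning hierarchically-structured concepts. \emph{Neural Networks} 143, 2021. arXiv:1909.04559.
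\bibitem{LM23} N. Lynch and F. Mallmann-Trenn. Learning hierarchically-structured concepts II: Overlapping concepts, and networks with feedback. arXiv:2304.09540.
\bibitem{Mar} A. Markov. On the inversion complexity of a system of functions. \emph{Journal of the ACM} 5, 1958.
\bibitem{MR} D. Mikulincer and D. Reichman. Size and depth of monotone neural networks: interpolation and approximation. arXiv:2207.05275.
\bibitem{NW} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing} 22, 1993.
\bibitem{OW} R. O'Donnell and K. Wimmer. Approximation by DNF: examples and counterexamples. \emph{ICALP}, 2007.
\bibitem{Pud} P. Pudl\'ak. Lower bounds for resolution and cutting plane proofs and monotone computations. \emph{Journal of Symbolic Logic} 62, 1997.
\bibitem{Ros} A. Rosenbloom. Monotone real circuits are more powerful than monotone Boolean circuits. \emph{Information Processing Letters} 61, 1997.
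\bibitem{Val} L. Valiant. Short monotone formulae for the majority function. \emph{Journal of Algorithms} 5, 1984.
\bibitem{Yao} A. Yao. Circuits and local computation. \emph{STOC}, 1989.
\end{thebibliography}

\end{document}
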